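# LOWER BOUNDS FOR THE SELF-ADAPTIVE INERTIAL PROJECTION METHOD FOR SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi's inertial projection method for split equilibrium problems runs without the norm of the linear operator $A$. We determine what this costs on the subclass of problems "find $x$ with $Ax\in Q$", for constant relaxation $\tau$, constant inertia $\theta$, step factor $\mu$ and first step size $\lambda_1$. When $\lambda_1\|A\|^2$ is large, the worst-case residual of the $n$th iterate, at unit initial distance, has order
$$\lambda_1\|A\|^3n^{-a},\qquad a=\frac12-\frac{\mu\tau(1+2\theta)}{4(1+\tau\theta)},$$
up to an arbitrarily small loss in the exponent of the lower bound. The classical method with known norm gives $\|A\|n^{-1/2}$, and inertia strictly lowers the exponent $a$. We also determine how far the boundedness of $A$ can be relaxed for linear equations with equal starting points. The method converges if the initial error $u$ satisfies $\|(A^*A)^ku\|^{1/k}=O(\sqrt{k/\log k})$, and this condition is optimal among Denjoy–Carleman classes.

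**Keywords.** Split equilibrium problem; Inertial method; Self-adaptive step size; Lower bound; Unbounded operator.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ nonempty closed convex sets, and $A:H_1\to H_2$ a bounded linear operator. Given bifunctions $f_1,f_2$, the *split equilibrium problem* (SEP) asks for $x^*\in C$ with $Ax^*\in Q$ and
$$f_1(x^*,x)\ge0\quad\forall x\in C,\qquad f_2(Ax^*,y)\ge0\quad\forall y\in Q.$$
We write $\Omega$ for its solution set.

Hieu [1] proposed a projection method for the SEP whose step size depends on $\|A\|$. Ogbuisi [2] added inertia to speed it up, and removed $\|A\|$ by a nonincreasing step size rule of the kind used in [3]. An earlier norm-free rule for split problems is due to López et al. [4]. With constant inertia and relaxation, the method of [2] reads as follows.

**Algorithm 1.1.** Choose $x_0,x_1\in C$, $\lambda_1>0$, $\mu\in(0,1)$, $\theta\in[0,1]$ and $\tau\in(0,\frac12)$.

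*Step 1.* Put $w_n=x_n+\theta(x_n-x_{n-1})$, $u_n=P_Q(Aw_n)$ and $y_n=P_{Q_n}(u_n-\gamma_nv_n)$.

*Step 2.* Put $r_n=Aw_n-y_n$, $z_n=P_C(w_n-\lambda_nA^*r_n)$ and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|r_n\|^2}{\|A^*r_n\|^2}\Big\}\qquad(\lambda_{n+1}=\lambda_n\text{ if }A^*r_n=0).\tag{1.1}$$

*Step 3.* Put $x_{n+1}=(1-\tau)x_n+\tau P_{C_n}(z_n-\alpha_ng_n)$.

Here $v_n$ and $g_n$ are approximate subgradients of $f_2(u_n,\cdot)$ at $u_n$ and of $f_1(z_n,\cdot)$ at $z_n$. The steps $\gamma_n,\alpha_n$ are diminishing, and $Q_n\supset Q$, $C_n\supset C$ are half-spaces (possibly whole spaces).

Take $C=H_1$ and let $f_1,f_2$ vanish on the whole spaces. The SEP becomes the problem of finding $x$ with $Ax\in Q$, and the method takes the following form.

**Algorithm 1.2.** With $\lambda_{n+1}$ given by (1.1), compute
$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad r_n=Aw_n-P_Q(Aw_n),$$
$$x_{n+1}=(1-\tau)x_n+\tau(w_n-\lambda_nA^*r_n).$$

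Every lower bound for Algorithm 1.2 therefore limits what can be proved about Algorithm 1.1.

No rate is given in [2]. The natural benchmark is Byrne's CQ method [5] with step $1/\|A\|^2$. After $n$ steps from distance $R$, its residual $\operatorname{dist}(Ax,Q)$ is at most $\|A\|R/\sqrt n$ [6, Theorem 3.1]. We ask whether Algorithm 1.1 retains this rate, whether inertia improves it, and whether $\|A\|$ needs to be finite.

The closest results concern last iterates of other methods. Zamani and Glineur found the exact last-iterate rate of the subgradient method [7], and the rate $n^{-1/4}$ for Polyak's step [8]. For stochastic gradient descent with step $h$ on $L$-smooth convex functions with a common minimizer, Attia et al. [9] proved an upper bound of order $n^{-1+Lh/2}$ on function values, up to logarithms. This has the form of our exponent $2a$ when $\theta=0$. These results do not treat the rule (1.1) or the inertial scheme above. For unbounded nonnegative self-adjoint operators, Caruso and Michelangeli proved that conjugate gradients converge for quasi-analytic data; see [10] and [11, Theorem 3.1].

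Our answers are as follows.

1. For large $\lambda_1\|A\|^2$, the worst-case residual of Algorithm 1.2 is $\lambda_1\|A\|^3Rn^{-a}$, up to constants and a factor $n^{-\varepsilon}$ in the lower bound (Theorems 3.1 and 3.2). Here $a\in(\frac14,\frac12)$ is the exponent in the abstract. The hard problems are finite-dimensional and depend on $n$.
2. The exponent $a$ is strictly decreasing in $\theta$. As $\mu\to1$ and $\tau\to\frac12$, it tends to $\frac38$ for $\theta=0$ and to $\frac14$ for $\theta=1$.
3. The extra factor $\lambda_1\|A\|^2$ comes from the *delay* in (1.1): the step size computed from $r_n$ is first used in iteration $n+1$. Removing the delay removes this factor and leaves $a$ unchanged (Corollary 3.1).
4. For linear equations with unbounded $A$ and $x_0=x_1$, the exact smoothness threshold is $\sqrt{k/\log k}$ (Theorem 4.1). In particular, the iterates can be unbounded for analytic data, where conjugate gradients converge.

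The moving comparison point in the proof of Theorem 3.1 comes from [7]. Step 2 in the proof of Theorem 3.2 is modelled on the triangular examples in [7, 8, 12]. The additions here are the treatment of step size reductions and an oscillating component that attains the inertial exponent.

## 2. PRELIMINARIES

Fix $\mu,\theta,\tau$ as in Algorithm 1.1 and put
$$\eta=\tau\theta,\quad \omega=\frac{\tau}{1-\eta},\quad \chi=\frac{\theta(1-\omega)}{\tau},\quad b=\frac{\tau+2\eta}{1+\eta},\quad c=\mu b,\quad a=\frac{2-c}{4}.$$
Then $\eta<\frac12$ and $\omega,b,c\in(0,1)$. Unless stated otherwise, $K$ denotes positive constants depending only on $\mu,\theta,\tau$. We write $\varphi(x)=\operatorname{dist}(Ax,Q)$ and $\rho_n=\lambda_n/\lambda_{n+1}\ge1$. Recall that $q=P_Qz$ if and only if $q\in Q$ and $\langle z-q,q'-q\rangle\le0$ for all $q'\in Q$.

**Lemma 2.1.** *In Algorithm 1.2, let $\varphi_n=\varphi(w_n)$ and $G_n=\lambda_nA^*r_n$. Then $\lambda_n\ge\min\{\lambda_1,\mu/\|A\|^2\}$ and, for every $y\in H_1$,*
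$$\|G_n\|^2\le\mu\rho_n\lambda_n\varphi_n^2,\qquad \langle G_n,w_n-y\rangle\ge\lambda_n\varphi_n\big(\varphi_n-\varphi(y)\big).$$

*Proof.* The first two claims follow from (1.1). For the third, write
$$\langle r_n,Aw_n-Ay\rangle=\|r_n\|^2+\langle r_n,P_QAw_n-P_QAy\rangle-\langle r_n,Ay-P_QAy\rangle.$$
The middle term is nonnegative, and the last inner product is at most $\varphi_n\varphi(y)$. ∎

**Lemma 2.2.** *Let $\Delta_n=x_n-x_{n-1}$, $w_n=x_n+\theta\Delta_n$ and $x_{n+1}=(1-\tau)x_n+\tau(w_n-G_n)$, where $G_n$ is any vector. Put*
$$p_n=x_n+\theta\omega\Delta_n,\qquad E_n(y)=\omega^{-1}\|p_n-y\|^2+\chi\|\Delta_n\|^2.$$
*Then:*

(i) $E_{n+1}(y)\le E_n(y)-2\langle G_n,w_n-y\rangle+b\|G_n\|^2$;

(ii) $\|w_n-y\|^2\le bE_n(y)$ *and* $\|x_n-y\|^2\le KE_n(y)$;

(iii) $\|\Delta_{n+1}\|^2\le\frac12\|\Delta_n\|^2+\|G_n\|^2$.

*Proof.* We have
$$\Delta_{n+1}=\eta\Delta_n-\tau G_n,\qquad p_{n+1}=p_n-\omega G_n,\qquad w_n=p_n+\tau\chi\Delta_n.$$
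Expanding the squares and using $b=\omega+2\eta(1-\omega)/(1+\eta)$ gives
$$E_{n+1}(y)-E_n(y)=-2\langle G_n,w_n-y\rangle+b\|G_n\|^2-\chi\frac{1-\eta}{1+\eta}\|\Delta_n+\Delta_{n+1}\|^2.$$
This proves (i). Taking $G_n=(w_n-y)/b$ in (i) and using $E_{n+1}(y)\ge0$ gives the first part of (ii). The second holds because $x_n=p_n$ if $\theta=0$, and $\chi>0$ otherwise. Finally, (iii) follows by convexity from $\Delta_{n+1}=\eta\Delta_n+(1-\eta)(-\omega G_n)$. ∎

## 3. MAIN RESULTS

In this section $\kappa=\lambda_1\|A\|^2$. For a solution $x^*$, we put $R=\max\{\|x_0-x^*\|,\|x_1-x^*\|\}$.

**Theorem 3.1.** *If $x^*\in\Omega$ and $\kappa\ge1$, then Algorithm 1.2 satisfies*
$$\operatorname{dist}(Ax_N,Q)\le K\,\kappa\|A\|R\,N^{-a}\qquad\text{for all }N\ge1.$$

*Proof.* Fix $N$. Let $\alpha\in(0,1)$ be a small constant depending only on $\mu,\theta,\tau$, with $c+\sqrt\alpha\le1$ and $c+\alpha\le(1-\alpha)^2$. Put $\alpha_N=\alpha$ and define, for $n=N-1,\dots,1$,
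$$c_n=c+\sqrt{\alpha_{n+1}},\qquad \frac1{\alpha_n}=\frac1{\alpha_{n+1}}+\frac4{2-c_n}.\tag{3.1}$$
Starting from $y_0=x^*$ and $\Phi_0=0$, let
$$y_n=(1-\alpha_n)y_{n-1}+\alpha_nw_n,\qquad \Phi_n=(1-\alpha_n)\Phi_{n-1}+\alpha_n\varphi_n.$$
Since $\varphi$ is convex, $\varphi(y_n)\le\Phi_n$. Define
$$U_n=E_n(y_{n-1})+\sqrt{\alpha_n}\,\|\Delta_n\|^2+\lambda_n\Phi_{n-1}^2/\alpha_n,$$
$$V_n=E_n(y_n)+\tfrac12\sqrt{\alpha_{n+1}}\,\|\Delta_n\|^2+(1-\alpha_n)^2\lambda_n\Phi_{n-1}^2/\alpha_n.$$

We first show that, with $s_n=4\alpha_n^{3/2}/\omega$,
$$V_n\le(1+s_n)(1-\alpha_n)^2U_n.\tag{3.2}$$
Since $p_n-y_n=(1-\alpha_n)(p_n-y_{n-1})-\alpha_n\theta(1-\omega)\Delta_n$, Young's inequality gives
$$\|p_n-y_n\|^2\le(1+s_n)(1-\alpha_n)^2\|p_n-y_{n-1}\|^2+(1+s_n^{-1})\alpha_n^2\|\Delta_n\|^2.$$
It therefore suffices that
$$\chi+\alpha_n^2/\omega+\tfrac14\sqrt{\alpha_n}+\tfrac12\sqrt{\alpha_{n+1}}\le(1-\alpha_n)^2(\chi+\sqrt{\alpha_n}).$$
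This holds for small $\alpha$, because $\alpha_n\le\alpha$ and $\alpha_{n+1}\le(1+4\alpha)\alpha_n$.

Next we show that
$$U_{n+1}\le\rho_n^2V_n.\tag{3.3}$$
By (3.1),
$$\frac{(1-\alpha_n)^2\Phi_{n-1}^2}{\alpha_n}=\frac{(\Phi_n-\alpha_n\varphi_n)^2}{\alpha_n}\ge\frac{\Phi_n^2}{\alpha_{n+1}}+\frac{4\Phi_n^2}{2-c_n}-2\varphi_n\Phi_n.$$
Combining this with Lemma 2.1, Lemma 2.2(i),(iii) and $\lambda_{n+1}\le\lambda_n$, we obtain
$$\begin{aligned}U_{n+1}-V_n&\le-\lambda_n\Big[(2-c_n)\varphi_n^2-4\varphi_n\Phi_n+\frac{4\Phi_n^2}{2-c_n}\Big]+c_n(\rho_n-1)\lambda_n\varphi_n^2\\&\le(\rho_n-1)\lambda_n\varphi_n^2,\end{aligned}\tag{3.4}$$
since the bracket is a square. Lemmas 2.1 and 2.2(ii) also give
$$\sqrt{\lambda_n}\,(\varphi_n-\Phi_n)\le\sqrt{c\rho_nE_n(y_n)}.$$
As $(1-\alpha_n)\varphi_n=(\varphi_n-\Phi_n)+(1-\alpha_n)\Phi_{n-1}$, the Cauchy–Schwarz inequality yields
$$(1-\alpha_n)^2\lambda_n\varphi_n^2\le(c\rho_n+\alpha_n)V_n\le\rho_n(1-\alpha_n)^2V_n.$$
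Hence (3.4) gives $U_{n+1}\le(1+\rho_n(\rho_n-1))V_n$, which implies (3.3).

Write $j=N-n+1$. By (3.1), $\alpha_n\le1/j$, so $\sum s_n\le K$. Moreover,
$$\frac4{2-c_n}\le\frac1a+4\sqrt{\alpha_{n+1}}.$$
Thus $1/\alpha_n\le j/a+K\sqrt j$, and so $\alpha_n\ge a/j-Kj^{-3/2}$. It follows that $\sum_{n<N}\alpha_n\ge a\log N-K$. Since $U_1\le KR^2$, (3.2) and (3.3) give
$$U_N\le K(\rho_1\cdots\rho_{N-1})^2R^2N^{-2a}.\tag{3.5}$$
Finally, $\lambda_N\ge\mu/\|A\|^2$. Therefore $\rho_1\cdots\rho_{N-1}=\lambda_1/\lambda_N\le\kappa/\mu$, and
$$\varphi(x_N)\le\Phi_{N-1}+\|A\|\,\|x_N-y_{N-1}\|\le K\|A\|\sqrt{U_N}.\qquad∎$$

The next theorem shows that neither the power of $\kappa$ nor the exponent $a$ can be improved.

**Theorem 3.2.** *For every $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon,\mu,\theta,\tau$, with the following property. For all $\lambda_1>0$, $\kappa\ge K_\varepsilon$ and $n\ge3$, there are a matrix $A$ with $\lambda_1\|A\|^2=\kappa$, a polytope $Q\ni0$, and nonzero starting points such that, with $x^*=0$, Algorithm 1.2 has $\lambda_1=\dots=\lambda_{n-1}$ and*
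$$\operatorname{dist}(Ax_n,Q)\ge K_\varepsilon^{-1}\,\kappa\|A\|R\,n^{-a-\varepsilon}.$$

*Proof.* Replacing $A,Q$ by $\sqrt{\lambda_1}A,\sqrt{\lambda_1}Q$, we may assume $\lambda_1=1$. Fix $\gamma\in(0,c)$ with $\gamma\ge c-4\varepsilon$. For a sequence $\xi=\{\xi_k\}$ of vectors, put
$$w_k(\xi)=(1+\theta)\xi_k-\theta\xi_{k-1},\qquad G_k(\xi)=\tau^{-1}\big((1+\eta)\xi_k-\eta\xi_{k-1}-\xi_{k+1}\big).$$
Then $\xi_{k+1}=(1-\tau)\xi_k+\tau(w_k(\xi)-G_k(\xi))$. We build a sequence from an oscillating part and a drifting part, and then find a problem that generates it.

*Step 1: the oscillating part.* Fix an integer $m\ge4$ with $c(1-2/m)>\gamma$. For orthonormal vectors $e'_k$, let
$$Y_k=\frac{e'_k+\dots+e'_{k-m+1}}{\sqrt m},\qquad Z_k=\sigma(-1)^kY_k,\qquad\sigma=\frac{\tau\sqrt\mu}{2+2\eta}.$$
Then
$$G_k(Z)=(-1)^k\sqrt\mu\;\frac{Y_{k+1}+(1+\eta)Y_k+\eta Y_{k-1}}{2+2\eta},$$
$$w_k(Z)=(-1)^k\frac{b\sqrt\mu}{2}\;\frac{(1+\theta)Y_k+\theta Y_{k-1}}{1+2\theta}.$$
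The $Y_k$ are distinct unit vectors with $\langle Y_k,Y_{k+d}\rangle=(1-|d|/m)_+$. Hence $\|G_k(Z)\|^2=\mu'$ for a constant $\mu'<\mu$, and
$$\Psi(d):=\langle G_k(Z),w_{k+d}(Z)\rangle=(-1)^d\,\frac c2\sum_{j=-2}^{1}\pi_j\Big(1-\frac{|d+j|}{m}\Big)_+.$$
Here $\pi_{-2},\pi_{-1},\pi_0,\pi_1$ have sum $1$ and are proportional to
$$\theta,\qquad 1+\theta+\theta(1+\eta),\qquad(1+\theta)(1+\eta)+\theta\eta,\qquad(1+\theta)\eta.$$
We have $\Psi(0)>\gamma/2$. Also $\Psi(d)\le0$ for odd $d$, and $\Psi(d)=0$ for $|d|\ge m+2$. For even $d\ge2$,
$$\Psi(d)\le\Psi(2)=\Psi(0)-\tfrac cm(\pi_0+\pi_1-\pi_{-2}),$$
$$\Psi(-d)\le\Psi(-2)=\Psi(0)-\tfrac cm(1-\pi_1).$$
Since $\pi_0>\pi_{-2}$, there is $\delta>0$ such that
$$\Psi(0)\ge\gamma/2+2\delta,\qquad\Psi(d)\le\Psi(0)-2\delta\quad(d\ne0).\tag{3.6}$$

*Step 2: the drifting part.* Let $T>m+2$ be a large integer. The constants in $O(\cdot)$ below depend only on $\varepsilon,\mu,\theta,\tau$. For $0\le k\le n+T$, put
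$$t_k=n+T+T^2-k\ge T^2.$$
Take orthonormal vectors $e_{-1},e_0,\dots$, orthogonal to all $e'_k$, and define
$$v_0=\frac{e_{-1}}{2\sqrt{t_0}},\qquad v_{k+1}=v_k-\frac{e_k}{2\sqrt{t_k(t_k-1)}},\qquad g_k=v_k+e_k.$$
Then $\|v_k\|^2=1/(4t_k)$. For $k>i$ we have $\langle g_k,g_i\rangle=-\beta_i$, where
$$\beta_i=\frac1{2\sqrt{t_i(t_i-1)}}-\frac1{4t_i}\in\Big[\frac1{4t_i},\frac1{3t_i}\Big].$$
Define
$$\psi_0=1,\quad\psi_{k+1}=(1+\gamma\beta_k)\psi_k,\qquad P_0=4t_0v_0,\quad P_{k+1}=P_k-\gamma\psi_kg_k.$$
Since $\langle g_i,P_0\rangle=1$, induction on $j$ gives
$$\langle g_i,P_j\rangle=\begin{cases}\psi_j,&j\le i,\\[2pt] \psi_i-\gamma\psi_i\big(1+\frac1{4t_i}\big)+\gamma\beta_i\sum_{i<k<j}\psi_k,&j>i.\end{cases}$$
For $k>i$ we have $1\le\psi_k/\psi_i\le(t_i/t_k)^{1/3}$. Therefore $\sum_{k>i}\psi_k\le\frac32t_i\psi_i$, and $\beta_i\sum_{k>i}\psi_k\le\psi_i/2$. For large $T$ it follows that
$$0\le\langle g_i,P_j\rangle\le\min\{\psi_i,\psi_j\}\qquad\text{for all }i,j.\tag{3.7}$$
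For $|i-j|\le2T$ we also get
$$\psi_j/\psi_i=1+O(1/T),\qquad\langle g_i,P_j\rangle/\psi_i=1-\gamma\mathbf 1_{\{j>i\}}+O(1/T).\tag{3.8}$$

*Step 3: averaging the drift.* For $0\le k\le n$, put
$$X_k=\sqrt{\frac\omega\gamma}\,\frac1T\sum_{l=0}^{T-1}P_{k+l},\qquad F_k=\sqrt{\frac\gamma\omega}\,\frac1T\sum_{l=0}^{T-1}\psi_{k+l}g_{k+l}.$$
Then $X_{k+1}=X_k-\omega F_k$, so
$$G_k(X)=F_k+\theta\omega(F_k-F_{k-1}).$$
Distinct $g_k$ have negative inner products. Hence $\|G_k(X)\|^2=O(\psi_k^2/T)$.

Each of the differences $F_i-F_{i-1}$ and $X_j-X_{j-1}$ telescopes to two terms with a factor $1/T$. By (3.7) and (3.8),
$$\langle G_i(X),w_j(X)\rangle=\frac1{T^2}\sum_{l,l'=0}^{T-1}\psi_{i+l}\langle g_{i+l},P_{j+l'}\rangle+O(\psi_i^2/T),$$
and $\langle G_i(X),X_j\rangle=O(\psi_i^2)$. In particular,
$$\langle G_i(X),w_j(X)\rangle\le\psi_i\psi_j+O(\psi_i^2/T)\qquad\text{for all }i,j.\tag{3.9}$$
If $|i-j|\le m+1$, the proportion of pairs with $j+l'>i+l$ is $\frac12+O(1/T)$. In this case (3.8) gives
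$$\langle G_i(X),w_j(X)\rangle=\psi_i^2\big(1-\gamma/2+O(1/T)\big).\tag{3.10}$$

*Step 4: the sum.* Let $\hat x_k=X_k+\psi_kZ_k$ for $0\le k\le n$. Write $\hat w_k=w_k(\hat x)$ and $\hat G_k=G_k(\hat x)$ for $1\le k\le n-1$.

The two parts of $\hat x$ lie in orthogonal subspaces. The second contributes $\psi_i^2(\Psi(j-i)+O(1/T))$ to $\langle\hat G_i,\hat w_j\rangle$ if $|i-j|\le m+1$, and zero otherwise. By (3.6) and (3.8)–(3.10), we can fix $T$, independently of $n$, so that
$$\|\hat G_i\|^2\le\mu\psi_i^2,\qquad\langle\hat G_i,\hat w_i\rangle\ge(1+\delta)\psi_i^2,\tag{3.11}$$
$$\langle\hat G_i,\hat w_j-\hat w_i\rangle\le\psi_i(\psi_j-\psi_i)-\delta\psi_i^2\qquad(j\ne i).\tag{3.12}$$
In (3.12) we used the second inequality of (3.6) when $|i-j|\le m+1$, and the first otherwise. Also $\langle\hat G_i,\hat x_j\rangle=O(\psi_i^2)$ for all $j$, so
$$\langle\hat G_i,\hat G_j\rangle=O(\psi_i^2).\tag{3.13}$$

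*Step 5: the problem.* Let $H_1$ be the finite-dimensional span of the vectors used above. For a constant $L>0$, define in $H_1\times\mathbb R$
$$\hat r_i=(\hat G_i/L,\ \psi_i),\qquad q_i=(L\hat w_i,0)-\hat r_i,\qquad Q'=\operatorname{conv}\{0,q_1,\dots,q_{n-1}\}.$$
Then
$$\langle\hat r_i,q_j-q_i\rangle=\langle\hat G_i,\hat w_j-\hat w_i\rangle-\psi_i(\psi_j-\psi_i)-L^{-2}\langle\hat G_i,\hat G_j-\hat G_i\rangle,$$
$$\langle\hat r_i,0-q_i\rangle=-\langle\hat G_i,\hat w_i\rangle+\psi_i^2+L^{-2}\|\hat G_i\|^2.$$
By (3.11)–(3.13), we can fix $L$, independently of $n$, so that all these numbers are nonpositive. Thus $P_{Q'}(L\hat w_i,0)=q_i$.

Let $\kappa\ge2L^2$, $\Lambda=\sqrt{\kappa-L^2}$ and $e=e'_{n-1}$. Define
$$Ax=(Lx,\ 0,\ \Lambda\langle e,x\rangle),\qquad Q=Q'\times\{0\}.$$
Then $\|A\|^2=\kappa$. Start Algorithm 1.2 at $\hat x_0,\hat x_1$.

For $k\le n-2$ we have $\langle e,\hat w_k\rangle=0$. By induction, $r_k=(\hat r_k,0)$ and $A^*r_k=\hat G_k$ for these $k$, so $x_{k+1}=\hat x_{k+1}$, and (3.11) gives $\lambda_{k+1}=1$. Iteration $n-1$ still uses the step size $1$. Therefore
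$$x_n=\hat x_n-\tau\Lambda^2\langle e,\hat w_{n-1}\rangle e,$$
$$|\langle e,x_n\rangle|=\frac{\sigma}{\sqrt m}\big(\psi_n+\tau(1+\theta)\Lambda^2\psi_{n-1}\big).$$

Since $T$ is fixed, $\|P_0\|=2\sqrt{t_0}$ and $\beta_k\ge1/(4t_k)$, we have $R=O(\sqrt n)$ and $1/\psi_{n-1}=O(n^{-\gamma/4})$. As $\Lambda^2\ge\kappa/2$, for a suitable $K_\varepsilon$,
$$\operatorname{dist}(Ax_n,Q)\ge\Lambda|\langle e,x_n\rangle|\ge K_\varepsilon^{-1}\kappa^{3/2}R\,n^{\gamma/4-1/2}.$$
Finally, $\gamma/4-1/2\ge-a-\varepsilon$. ∎

The number $\lambda_{n+1}$ is available before $x_{n+1}$ is computed, so the delay can be removed at no cost.

**Corollary 3.1.** *Modify Algorithm 1.2 by using $\lambda_{n+1}$ in place of $\lambda_n$ in the formula for $x_{n+1}$. Under the hypotheses of Theorems 3.1 and 3.2, their bounds then hold without the factor $\kappa$.*

*Proof.* The step sizes used are still nonincreasing and at least $\mu/\|A\|^2$. They satisfy Lemma 2.1 with $\rho_n$ replaced by $1$, so (3.5) gives the upper bound. In the example of Theorem 3.2, the iterates up to $x_{n-1}$ are unchanged, and
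$$\operatorname{dist}(Ax_{n-1},Q)\ge\Lambda\sigma\psi_{n-1}/\sqrt m.$$
Replacing $n$ by $n+1$ gives the lower bound. ∎

**Remark 3.1.** Theorem 3.2 also holds for Algorithm 1.1 with the strongly monotone bifunction $f_1(x,y)=\iota\langle x,y-x\rangle$, where $\iota>0$ is small and depends on the example. Indeed, $\hat G_k\ne0$, so the first $n$ iterates depend continuously on $\iota$ at $\iota=0$.

**Remark 3.2.** The slow exponent concerns the last iterate. For $x^*\in\Omega$, Lemmas 2.1 and 2.2 give $\lambda_n\varphi_n^2\le c\rho_nE_n(x^*)$, and then
$$E_{n+1}(x^*)+\lambda_n\varphi_n^2\le\rho_n^2E_n(x^*).$$
Hence $\sum\varphi_n^2<\infty$, and the best of the first $n$ residuals $\varphi_k$ is $O(n^{-1/2})$.

## 4. THE APPLICATION TO EQUATIONS WITH UNBOUNDED OPERATORS

Now let $A$ be closed and densely defined, $Q=\{h\}$ and $B=A^*A$. Suppose that $Ax^*=h$ and $x_0=x_1=x^*+u$, where $u\in\bigcap_kD(B^k)$. Then Algorithm 1.2 is well defined.

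**Theorem 4.1.** (i) *If $\|B^ku\|^{1/k}=O(\sqrt{k/\log k})$, then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

(ii) *Let $\{M_k\}$ be a positive log-convex sequence with $M_0=1$ and*
$$\limsup_{k\to\infty}M_k^{1/k}\sqrt{(\log k)/k}=\infty.$$
*Let $A=d/dt$ on $L^2(\mathbb R)$, $h=0$ and $\lambda_1>0$. Then there is $u$ with $\sup_k\|B^ku\|/M_k<\infty$ for which $\{x_n\}$ is unbounded.*

We may take $x^*=P_\Omega x_1$. The spectral measure $\nu$ of $B$ at $u$ then has no mass at $0$. We have $x_n-x^*=e_n(B)u$ and $w_n-x^*=d_n(B)u$, where the polynomials $e_n,d_n$ satisfy $e_0=e_1=1$ and
$$d_n=e_n+\theta(e_n-e_{n-1}),\qquad e_{n+1}(s)=(1-\tau)e_n(s)+\tau(1-\lambda_ns)d_n(s).$$
Moreover, $\|r_n\|^2=\int sd_n^2\,d\nu$ and $\|A^*r_n\|^2=\int s^2d_n^2\,d\nu$. In this section $\Delta_n=e_n-e_{n-1}$.

**Lemma 4.1.** *Let $s\ge0$.*

(i) *Both $|e_{n+1}(s)|$ and $|d_n(s)|$ are at most $(3+3\lambda_1s)^n$.*

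(ii) *We have $\sum_{k\le n}|\Delta_k(s)|\le s\sum_{k<n}\lambda_k|d_k(s)|$. If $n\lambda_1s\le\frac16$, then $d_n(s)\ge\frac12$.*

(iii) *If $\tau\lambda_ns\ge2$, then $|d_{k+1}(s)|\ge|e_{k+1}(s)|\ge\frac12\tau\lambda_ks\,|d_k(s)|$ for $1\le k\le n$.*

*Proof.* Part (i) follows by induction from $|d_k|\le3\max\{|e_k|,|e_{k-1}|\}$.

For (ii), sum the inequalities $|\Delta_{k+1}|\le\eta|\Delta_k|+\tau\lambda_ks|d_k|$. Since $|d_n-1|\le2\sum_{k\le n}|\Delta_k|$, induction gives $|d_n-1|\le\frac12$ when $n\lambda_1s\le\frac16$.

For (iii), suppose that $e_k$ and $d_k$ have the same sign and $|d_k|\ge|e_k|$, as they do for $k=1$. Then $e_{k+1}$ has the opposite sign and $|e_{k+1}|\ge(\tau\lambda_ks-1)|d_k|$. The supposition passes to $k+1$ because $d_{k+1}=(1+\theta)e_{k+1}-\theta e_k$. ∎

Apply Lemma 2.2 to the scalar sequence $\{e_n(s)\}$, and put $\Gamma_n=E_n(0)+(1-b)\Delta_n^2$. Then $d_n^2\le\Gamma_n$, $e_n^2\le K\Gamma_n$ and
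$$\Gamma_{n+1}\le\Gamma_n-\lambda_ns(2-\lambda_ns)d_n^2-\tfrac{1-b}2\Delta_n^2.\tag{4.1}$$
Choose a constant $c_0\in(0,1-\mu]$, depending only on $\mu,\theta,\tau$, with $c_0\Gamma_n\le d_n^2+\frac{1-b}2\Delta_n^2$. Then
$$\Gamma_{n+1}(s)\le(1-c_0\lambda_ns)\Gamma_n(s)\qquad\text{if }\lambda_ns\le1.\tag{4.2}$$

**Lemma 4.2.** *Let $J_n=\lambda_n^2\int\min\{1,\lambda_ns\}\Gamma_n\,d\nu$. Then $\lambda_n^2\int\Gamma_n\,d\nu$ is nonincreasing, $J_n=o(1/n)$, and*
$$\lambda_n^2\int_{s>1/\lambda_k}\Gamma_n\,d\nu\le J_k/c_0\qquad(n\ge k).\tag{4.3}$$

*Proof.* Fix $s_0\ge0$, write $\rho=\rho_n$, and put
$$I_n=\int_{s>s_0}\Gamma_n\,d\nu,\qquad D=\int_{s>s_0}\lambda_nsd_n^2\,d\nu,$$
$$D'=\int_{s\le s_0}\lambda_nsd_n^2\,d\nu,\qquad D''=\int_{s>s_0}(\lambda_ns)^2d_n^2\,d\nu.$$
Rule (1.1) gives $D''\le\mu\rho(D+D')$, and the Cauchy–Schwarz inequality gives $D^2\le I_nD''$. Hence $D\le\rho I_n+D'$, and
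$$D''-D\le\mu(\rho-1)D+\rho D'\le\mu(\rho^2-1)I_n+\rho^2D'.$$
Integrating (4.1), we obtain
$$I_{n+1}\le\rho^2(I_n+D')-(1-\mu)(\rho^2-1)I_n-D-\tfrac{1-b}2\int_{s>s_0}\Delta_n^2\,d\nu.$$
By the choice of $c_0$, this implies
$$\lambda_{n+1}^2I_{n+1}\le\lambda_n^2\Big(I_n+D'-c_0\int_{s>s_0}\min\{1,\lambda_ns\}\Gamma_n\,d\nu\Big).\tag{4.4}$$
With $s_0=0$, this proves the monotonicity claim and $\sum J_n<\infty$.

Now take $s_0=1/\lambda_k$ and $n\ge k$, and put $q=\lambda_n/\lambda_k$. By (4.2), $\Gamma_n\le\Gamma_k$ on $[0,s_0]$, so $\lambda_n^2D'\le qJ_k$. Thus (4.4) gives
$$\lambda_{n+1}^2I_{n+1}\le(1-c_0q)\lambda_n^2I_n+qJ_k.$$
Since $\lambda_k^2I_k\le J_k$, (4.3) follows by induction. Adding the part over $[0,s_0]$ gives $J_n\le(1+1/c_0)J_k$ for all $k\le n$. Together with $\sum J_k<\infty$, this yields $nJ_n\to0$. ∎

*Proof of Theorem 4.1(i).* Choose $K_1$ with $\int s^{2k}d\nu\le(K_1k/\log k)^k$ for $k\ge2$, and put $S_n=\sqrt{2\mathrm e^9K_1n}$. For large $n$, take $k=\lceil n\log n\rceil$. Then $k\ge4n$ and $k/\log k\le2n$, so Lemma 4.1(i) gives
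$$\int_{s>S_n}(\Gamma_{n+1}+s^2d_n^2)\,d\nu\le\int_{s>S_n}s^{8n}d\nu\le S_n^{8n-2k}(2K_1n)^k\le n^{-n}.\tag{4.5}$$
Call $n$ *active* if $\lambda_nS_n\ge1$. If $n$ is not active, (4.2) gives
$$\Gamma_{n+1}\le\Gamma_n+\mathbf 1_{\{s>S_n\}}\Gamma_{n+1}.\tag{4.6}$$

*Case 1: infinitely many indices are active.* Since $\{\lambda_n\}$ is nonincreasing, $\sum\lambda_n=\infty$. By (4.2) and dominated convergence, $\int_{s\le1/\lambda_1}\Gamma_n\,d\nu\to0$.

Let $I_n=\int_{s>1/\lambda_1}\Gamma_n\,d\nu$. For active $n$, put $k=\lceil n/2\rceil$. Using (4.3) above $1/\lambda_k$ and (4.2) below it, we get
$$\lambda_n^2I_n\le J_k/c_0+\exp\big(-c_0(n-k)\lambda_n/\lambda_1\big)\,\lambda_1^2\int\Gamma_1\,d\nu=o(1/n).$$
By (4.1), $\Gamma_{n+1}\le2\lambda_n^2S_n^2\Gamma_n$ on $[0,S_n]$. Hence
$$I_{n+1}\le2S_n^2\lambda_n^2I_n+n^{-n}\to0$$
along the active indices. At all other large indices, $I_{n+1}\le I_n+n^{-n}$ by (4.5) and (4.6). Thus $I_n\to0$ and $x_n\to x^*$.

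*Case 2: finitely many indices are active.* Then $\lambda_n\to0$. By (4.5) and (4.6), the $\Gamma_n$ have a common integrable majorant. It therefore suffices to prove that $e_n\to0$ $\nu$-almost everywhere. If $\sum\lambda_n=\infty$, this follows from (4.2).

Suppose that $\sum\lambda_n<\infty$. For each $s$, the sequence $d_n(s)$ is bounded by (4.2). By Lemma 4.1(ii), $e_n(s)$ and $d_n(s)$ have a common limit. If this limit is not zero $\nu$-almost everywhere, Fatou's lemma gives $\liminf\|r_n\|>0$. Then (4.5) gives $\|A^*r_n\|^2\le2S_n\|r_n\|^2$ for large $n$, so
$$\lambda_{n+1}\ge\min\{\lambda_n,\mu/(2S_n)\}.$$
This implies $\liminf\sqrt n\,\lambda_n>0$, contrary to $\sum\lambda_n<\infty$. ∎

*Proof of Theorem 4.1(ii).* Put $W(S)=\sup_kS^k/M_k\ge1$. Log-convexity and the hypothesis give $M_k^{1/k}\to\infty$, so $W$ is finite. They also give $M_k=\sup_{S>0}S^k/W(S)$, with equality at $S=M_{k+1}/M_k$. We claim that
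$$\liminf_{S\to\infty}\frac{\log W(S)}{S^2\log S}=0.\tag{4.7}$$
Otherwise $\log W(S)\ge c_1S^2\log S$ for some $c_1>0$ and all large $S$. Put $z_k=\sqrt{k/\log k}\ge k^{1/4}$. For large $k$ and $S=yz_k$ with $y\ge1$,
$$S^k/W(S)\le z_k^k\exp\big(k(\log y-c_1y^2/4)\big).$$
For $S\le z_k$, we have $S^k/W(S)\le z_k^k$. Thus $M_k^{1/k}=O(z_k)$, a contradiction.

Here $B=-d^2/dt^2$ has spectrum $[0,\infty)$ and no eigenvalues. Let $\mathcal X$ be the Banach space obtained by closing the vectors of bounded spectral support in the norm
$$|u|=\sup_k\|B^ku\|/M_k.$$
If $u\ne0$, then $A^*r_n=Bd_n(B)u\ne0$. Hence each $\lambda_n$ and $x_n$ depends continuously on $u\in\mathcal X\setminus\{0\}$, and the sets
$$\mathcal O_j=\{u\in\mathcal X\setminus\{0\}:\ \sup_n\|x_n\|>j\}$$
are open. By Baire's theorem, it suffices to show that they are dense.

Fix $u_0$ with spectral support in $[0,S_0]$, where $S_0\ge1$, and fix $\varepsilon>0$. Let $S\to\infty$ along a sequence realizing (4.7), and put
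$$N=\Big\lceil S+\frac{2\log W(S)}{\log S}\Big\rceil+1=o(S^2),\qquad\ell=\frac1{12\lambda_1N}.$$
Choose unit vectors $\zeta$ and $\xi$ with spectral supports in $[\ell,2\ell]$ and $[S/2,S]$, with $\langle u_0,\zeta\rangle\ge0$. Start from $u=u_0+\varepsilon\zeta+\beta\xi$, where $\beta\ge0$. The function
$$F(\beta)=\max_{1\le k\le N}\beta\|d_k(B)\xi\|,$$
in which the $d_k$ also depend on $\beta$, is continuous. It satisfies $F(0)=0$ and $F(\beta)\ge\beta$, so we can choose $\beta$ with $F(\beta)=\varepsilon\sqrt\ell/S$.

For large $S$ and $k\le N$, Lemma 4.1(ii) gives $\|r_k\|^2\ge\ell\varepsilon^2/4$. Therefore
$$\|A^*r_k\|^2\le S_0\|r_k\|^2+\varepsilon^2\ell\le(S_0+4)\|r_k\|^2.$$
Consequently,
$$\lambda_{N+1}\ge\lambda_*:=\min\{\lambda_1,\mu/(S_0+4)\},$$
and $\lambda_*$ is independent of $S$. Put $g=\tau\lambda_*S/4$, so that $g\ge\sqrt S$ for large $S$. By Lemma 4.1(iii),
$$|d_{k+1}|\ge|e_{k+1}|\ge g|d_k|\quad\text{on }[S/2,S],\qquad k\le N+1.$$
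Thus the maximum defining $F(\beta)$ is attained at $k=N$, and
$$\|x_{N+2}\|\ge g^2F(\beta)=\frac{\tau^2\lambda_*^2\varepsilon}{16\sqrt{12\lambda_1}}\cdot\frac S{\sqrt N}\longrightarrow\infty.$$
On the other hand,
$$|\beta\xi|\le\beta W(S)\le\beta g^{N-1}\le F(\beta)\longrightarrow0,$$
and $|\varepsilon\zeta|\le\varepsilon W(1)$ for large $S$. Since $u_0$ and $\varepsilon$ were arbitrary, every $\mathcal O_j$ is dense. ∎

## 5. CONCLUSIONS

The inertial projection method of [2] admits no last-iterate guarantee of the classical order $\|A\|Rn^{-1/2}$. On the problems $Ax\in Q$ with $\lambda_1\|A\|^2$ large, the delay in its step size rule costs a factor $\lambda_1\|A\|^2$. The best exponent valid for all these problems is $a<\frac12$, and inertia lowers it. For linear equations with $x_0=x_1$, boundedness of $A$ can be replaced by a Denjoy–Carleman condition exactly up to the growth $\sqrt{k/\log k}$.

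The lower bounds apply to any class of split equilibrium problems containing these examples. The matching upper bounds were proved for $C=H_1$, zero bifunctions and constant $\tau,\theta$; the worst case for the general SEP may be worse.
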